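# Exact Basins, Critical Periods, and Optimal Pulsatile Gains in a Bistable Seizure Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a standard planar model of epilepsy, a stable equilibrium (healthy activity) competes with a stable limit cycle (seizure). Zhao and Qin showed that linear feedback with a pulsatile gain, even one of zero mean, enlarges the basin of the equilibrium at stimulation onset if the pulse period is sufficiently small. We prove that their pulses enlarge this basin for every period. Beyond a critical period they make the equilibrium globally exponentially stable, and this period is finite exactly when the damping amplitude exceeds the largest growth rate of the model. We then solve the design problem for every period. Among all measurable periodic zero-mean gains with prescribed bounds on the amplitude and on the mean of the positive part, a biphasic pulse with suitably placed pauses has the largest basin. Three equations in elementary integrals determine this pulse, its basin, and the exact range of periods for which some gain in the class is globally stabilizing.

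## I. Introduction

Electrical stimulation lowers seizure frequency in many patients with drug-resistant epilepsy, but it seldom abolishes seizures [1]. Safety limits the amplitude of the pulses and favors waveforms whose positive and negative phases cancel [2]. One would like to know the best that such waveforms can achieve.

We answer this question for periodic linear feedback in a bistable population model [3]. In this model a seizure begins when the state leaves the basin of the healthy equilibrium, so the size of the basin measures resilience [4]. If the basin is the whole plane, no seizure is sustained.

**Related work.** The closest work is that of Zhao and Qin [5]. They use averaging to construct inner estimates of the basin under monophasic and zero-mean biphasic gains, for periods $T$ below an unspecified constant. The zero-mean enlargement is of order $T$, and they maximize its leading coefficient within their family of pulses. Zero-mean parametric inputs go back to vibrational control [6]. For a related bistable oscillator, Kato and Kori [7] observe quenching numerically under slow sinusoidal linear feedback, and they study quadratic feedback by averaging. Exactly charge-balanced inputs are treated for linear systems in [8].

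The radial part of the model is an Abel equation, and it is classical that it has at most two positive periodic solutions [9], [10]. Tian, Huang, and Zhao [11] give derivative formulas for the period map of piecewise autonomous equations and obtain extinction thresholds for particular population models. Bayen, Rapaport, and Tani [12] find optimal bang-bang periodic controls for scalar systems with an integral input constraint and a time-averaged cost. Impulsive control of periodic bistable equations is studied in [13]. To our knowledge, the largest basin attainable by zero-mean gains has not been determined before.

**Contribution.** First, we show that every nonzero bounded zero-mean waveform has a single critical period, possibly infinite. Up to this period the basin is the disc bounded by a periodic solution, and beyond it the equilibrium is globally exponentially stable (Theorem 1). Second, we extend the enlargement results of [5, Theorems 1 and 2] to all periods and decide when those pulses can remove the seizure attractor (Theorem 2). Third, our main result finds the largest basin over all periodic zero-mean gains under amplitude and integral bounds, for every period (Theorem 3). For small periods and a duty cycle $D<1$, the optimal pulse improves the leading-order enlargement of [5] by a factor of at least $(2-D)/D$. As in [5], the zero-mean condition applies to the gain and not to the input itself.

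## II. Problem Formulation

Following [5], we study
$$
\begin{aligned}
\dot x&=-\omega y+x\,h(x^2+y^2)-K(t)x,\\
\dot y&=\ \ \omega x+y\,h(x^2+y^2)-K(t)y,
\end{aligned}\tag{1}
$$
where
$$
h(\rho)=\sigma+2ab\rho-b\rho^2=\mu-b(\rho-a)^2,\qquad \mu:=\sigma+a^2b .
$$
We assume $\omega,a,b>0$ and the bistability condition $-a^2b<\sigma<0$. Put $\lambda:=\sqrt{\mu/b}$. The zeros $\rho_u:=a-\lambda$ and $\rho_s:=a+\lambda$ of $h$ correspond to the unstable and stable limit cycles. The variable $\rho=x^2+y^2$ satisfies
$$
\dot\rho=2\rho\,\bigl(h(\rho)-K(t)\bigr).\tag{2}
$$
All gains are bounded, measurable, and $T$-periodic. Stimulation starts at $t=0$, and $\langle\cdot\rangle$ denotes the mean over one period.

**Definition 1** (Basin and threshold). The basin $\mathcal A_K$ consists of the states at time $0$ whose solutions converge to the origin. The threshold is $r_K:=\sup\{x^2+y^2:(x,y)\in\mathcal A_K\}$. Without control it equals $\rho_u$.

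**Objective:** We want to determine $r_K$ for arbitrary $T$, to decide when it is infinite, and to maximize it over $K$.

The zero-mean pulse of [5] is given on $[0,T)$ by
$$
K(t)=\begin{cases}k_1,&0\le t<d_1T,\\ k_2,& d_1T\le t<DT,\\ 0,&DT\le t<T,\end{cases}\tag{3}
$$
where
$$
k_1>0>k_2,\quad d_1,d_2>0,\quad D:=d_1+d_2\le1,\quad q:=k_1d_1=-k_2d_2.\tag{4}
$$
The monophasic pulse of [5] equals $k>0$ on $[0,dT)$ and $0$ on $[dT,T)$, where $0<d<1$ and $kd<\mu$. The substitution $(\sigma,K)\mapsto(\sigma-kd,\,K-kd)$ preserves both (2) and bistability. It turns this pulse into (3) with
$$
k_1=k(1-d),\qquad k_2=-kd,\qquad d_1=d,\qquad D=1.\tag{5}
$$
It is therefore enough to treat gains of zero mean.

A *periodic solution* will always mean a positive $T$-periodic solution of (2). Its *multiplier* is the derivative of the period map $\Pi:\rho(0)\mapsto\rho(T)$ at its initial value. If $\langle K\rangle=0$, integrating $\dot\rho/\rho$ shows that every periodic solution satisfies
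$$
\langle h(\rho)\rangle=0.\tag{6}
$$

We use the scalar comparison principle throughout. A positive locally Lipschitz function $\xi$ with $\dot\xi\le2\xi(h(\xi)-K)$ a.e. is a *lower solution*. For such $\xi$, the inequality $\rho(t_1)\ge\xi(t_1)$ implies $\rho(t_2)\ge\xi(t_2)$ for $t_2>t_1$. The conclusion is strict if the differential inequality is strict on a subset of $[t_1,t_2]$ of positive measure. *Upper solutions* are defined by the reverse inequality.

## III. Periodic Feedback with Arbitrary Period

Write $Q(t):=\int_0^tK(s)\,ds$, $E:=e^{-2Q}$, and $\nu:=4b\lambda\rho_u$.

**Theorem 1** (Exact basin and critical period). *Let $V$ be bounded, measurable, $1$-periodic, of zero mean, and not a.e. zero. There is $T_c\in(0,\infty]$ such that the following hold for $K(t)=V(t/T)$.*

*(i) If $T\le T_c$, then (2) has a lowest periodic solution $\rho_-(t;T)$, and*
$$\mathcal A_K=\{(x,y):x^2+y^2<\rho_-(0;T)\}.$$
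*Moreover, $\max_t\rho_-(t;T)$ is strictly increasing in $T$.*

*(ii) If $T>T_c$, the origin of (1) is globally exponentially stable.*

*(iii) For every $T>0$,*
$$
r_K\ \ge\ \underline r:=\rho_u\Big(\nu\int_0^\infty e^{-\nu t}E(t)\,dt\Big)^{-1}.\tag{7}
$$

*(iv) We have $T>T_c$ whenever*
$$
\arccos\frac{\langle E\rangle}{\langle E^2\rangle^{1/2}}>\arcsin\frac\lambda a+\arcsin\tanh(\mu T).\tag{8}
$$

In case (ii), recovery does not depend on when a perturbation occurs. The zero-mean enlargement in [5], by contrast, is guaranteed when stimulation starts at the perturbed state.

### A. Proof of Theorem 1

Parts (a) and (b) of the first lemma are standard period-map arguments. Part (c) is a form of the classical bound for Abel equations, and the use of reciprocals in its proof follows Pliss [9].

**Lemma 1** (Period map). Let $\langle K\rangle=0$.

(a) If there is no periodic solution, the origin is globally exponentially stable. Otherwise there is a lowest one, $\rho_-$, and $\mathcal A_K=\{x^2+y^2<\rho_-(0)\}$. In both cases $\Pi(\rho_0)<\rho_0$ for $0<\rho_0<r_K$.

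(b) If $\Pi(\rho_0)\ge\rho_0>0$, some periodic solution starts in $(0,\rho_0]$. If $\Pi(\rho_0)>\rho_0$, periodic solutions start strictly on both sides of $\rho_0$.

(c) If $\rho_1<\rho_2$ are periodic solutions, their multipliers are greater than and less than one, respectively. In particular, a periodic solution with multiplier at least one is the lowest.

*Proof.* The map $\Pi$ is continuous and increasing. It is bounded, because $\dot\rho\le-b\rho^3$ for large $\rho$. Thus $\Pi(\rho)/\rho$ tends to $0$ as $\rho\to\infty$, and it tends to $e^{2\sigma T}<1$ as $\rho\to0$. The intermediate value theorem gives (b).

If $\Pi$ has no positive fixed point, then $\sup_{\rho>0}\Pi(\rho)/\rho<1$. Otherwise it has a smallest positive fixed point. Iterates starting below that point decrease to $0$, and all other iterates stay at or above it. Within one period, $\rho$ grows by at most the factor $e^{2(\mu+\|K\|_\infty)T}$. This proves (a).

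For (c), the positive periodic function $w=1/\rho_1-1/\rho_2$ satisfies
$$\dot w=-2w(\sigma-K+b\rho_1\rho_2).$$
Hence $b\langle\rho_1\rho_2\rangle=-\sigma$, so $b\langle\rho_1^2\rangle<-\sigma<b\langle\rho_2^2\rangle$. By (6) and the identity $\rho h'(\rho)=h(\rho)-\sigma-b\rho^2$, the logarithm of the multiplier of $\rho_i$ is $2T(-\sigma-b\langle\rho_i^2\rangle)$. The claim follows. □

The next lemma compares different periods for the same waveform.

**Lemma 2** (Changing the period). Fix $V$ as in Theorem 1.

(a) Suppose that $\rho$ is a periodic solution for the period $T$. For every $T'<T$ there are two periodic solutions, and the lower one has maximum less than $\max\rho$.

(b) Suppose that $T_n\to T\in(0,\infty)$ and that $\rho_n$ is a periodic solution for $T_n$. Then a subsequence of $\rho_n(0)$ converges to the initial value of a periodic solution for $T$.

*Proof.* (a) Put $\epsilon=T'/T$, $c=\min\{a,\max\rho\}$, and
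$$\xi(t):=c^{1-\epsilon}\rho(t/\epsilon)^{\epsilon}.$$
This function is $T'$-periodic, and $\max\xi\le\max\rho$. Whenever $\rho(t/\epsilon)\ne c$, the value $\xi(t)$ lies strictly between $\rho(t/\epsilon)$ and $c$, hence strictly between $\rho(t/\epsilon)$ and $a$. Therefore
$$
\frac{\dot\xi}{2\xi}=h(\rho(t/\epsilon))-V(t/T')\le h(\xi)-V(t/T').
$$
The inequality is strict on a set of positive measure, since $\rho$ is not constant. Comparison and Lemma 1(b), applied from each initial time, give a periodic solution above $\xi$ and show that $\rho_-(t;T')<\xi(t)$ for all $t$.

(b) Fix $U>a$ with $h(U)<-\|V\|_\infty$. By (6), every periodic solution visits $[\rho_u,\rho_s]$. The constant $U$ is an upper solution, so every periodic solution is at most $U$. Consequently $|\dot\rho_n/\rho_n|$ is uniformly bounded, and the values $\rho_n(0)$ lie in a compact subset of $(0,\infty)$. The claim follows because $\Pi$ is jointly continuous in the period and the initial value. □

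*Proof of Theorem 1:* For small $T$ we have $h(aE)\ge0$. Then $aE$ is a periodic lower solution, and a periodic solution exists. By Lemma 2, the periods admitting a periodic solution are exactly the finite $T\le T_c$, for some $T_c\in(0,\infty]$. Lemmas 1(a) and 2(a) now give (i) and (ii).

For (iii) we may assume $T\le T_c$. Concavity gives $h(\rho)\le2b\lambda(\rho-\rho_u)$. Thus $w=1/\rho_-$ satisfies $\dot w\ge(\nu+2K)w-\nu/\rho_u$, that is,
$$\frac{d}{dt}\bigl(we^{-\nu t}E\bigr)\ge-\frac{\nu}{\rho_u}e^{-\nu t}E.$$
Integration over $[0,\infty)$ yields (7).

For (iv), suppose that a periodic solution $\rho$ exists. We use the norm $\|f\|=\langle f^2\rangle^{1/2}$. If $\|f-g\|\le\epsilon\|g\|$ with $\epsilon<1$, the angle between $f$ and $g$ is at most $\arcsin\epsilon$. By (6), $\|\rho-a\|=\lambda$, so the angle between $\rho$ and $1$ is at most $\arcsin(\lambda/a)$.

As in [5], consider $R=\rho/E$, which satisfies
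$$
\dot R=2R\,h(RE).\tag{9}
$$
Since $R$ is periodic and $h\le\mu$, we have $\max R\le e^{2\mu T}\min R$. With $c=(\max R+\min R)/2$, this gives $\|\rho/c-E\|\le\tanh(\mu T)\|E\|$. The triangle inequality for the angles between $E$, $\rho$, and $1$ then shows that (8) fails. □

## IV. Pulsatile Feedback with Zero and Non-zero Mean

We now specialize to the pulses of [5].

**Theorem 2** (Enlargement for all periods and global stabilization). *Let $K$ be the pulse (3)–(4), and let $T_c$ be its critical period.*

*(i) For every $T>0$, we have $r_K\ge\underline r>\rho_u$.*

*(ii) For every $T>0$, each solution with $\rho(0)<\min\{r_K,\rho_s\}$ converges to zero and satisfies $\rho(t)\le\rho(0)$ for all $t\ge0$.*

*(iii) $T_c$ is finite if and only if $k_1>\mu$.*

Thus enlargement and invariance need no smallness assumption on $T$. As $T\to0$,
$$
\underline r=\rho_u\bigl(1+2\langle Q\rangle+\mathcal O(T^2)\bigr).\tag{10}
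$$
For (3) we have $\langle Q\rangle=qDT/2$, so the bound (7) reproduces the first-order term of [5, Theorem 2].

By (5), Theorem 2 also covers the monophasic pulse. There $\rho_u$ and $\rho_s$ become $a\mp\sqrt{(\mu-kd)/b}$, and the condition in (iii) becomes $k>\mu$.

**Remark 1.** The case $kd\ge\mu$ is excluded in [5]. A periodic solution would then have $\langle h(\rho)\rangle\ge\mu$, which forces $\rho\equiv a$ and $K\equiv\mu$. Hence none exists, and the proof of Lemma 1(a) gives global exponential stability for every $T$.

### A. Proof of Theorem 2

For (3) we have $E\le1$, with strict inequality on $(0,DT)$. Part (i) follows from (7). Since $E\le 1$, every constant in $(0,\rho_u]$ is also an upper solution of (9).

For (ii), let $\rho_0=\rho(0)>0$. Lemma 1(a) gives convergence and $\rho(T)<\rho_0$, so it suffices to bound $\rho$ on $[0,T]$. If $\rho_0\le\rho_u$, then $\rho\le R\le\rho_0$.

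If $\rho_u<\rho_0<\rho_s$, the constant $\rho_0$ is a lower solution on $[d_1T,T]$, where $K\le0$. Since $\rho(T)<\rho_0$, it follows that $\rho<\rho_0$ on that interval. On $[0,d_1T]$ the equation is autonomous, so $\rho$ is monotone there, and it is therefore decreasing.

For (iii), suppose first that $k_1\le\mu$. The constant $a$ is then a lower solution for every $T$, so $T_c=\infty$.

Now let $k_1>\mu$. Let $\zeta$ solve (2) with $K\equiv k_1$ and $\zeta(0)=U$, where $U$ is the bound from the proof of Lemma 2(b). Then $\zeta\to0$. The logarithmic derivative of $\zeta(t)e^{2k_1t}$ is $2h(\zeta)$, which tends to $2\sigma<0$. Hence $\zeta(t)e^{2k_1t}\to0$. For large $T$, any periodic solution would thus satisfy
$$R(d_1T)\le\zeta(d_1T)e^{2k_1d_1T}\le\rho_u.$$
This gives $\rho(0)=R(T)\le\rho_u<r_K$, a contradiction. □

## V. Control Design

Fix parameters satisfying (4), and write $K_+=\max\{K,0\}$. We maximize the basin over the class
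$$
\mathcal K_T:=\{K\text{ measurable and $T$-periodic}:\ k_2\le K\le k_1,\ \langle K\rangle=0,\ \langle K_+\rangle\le q\}.
$$
The last constraint is the analogue, for the gain, of a limit on the charge per phase. The class is invariant under time shifts, so the onset phase is optimized as well.

Let $\mathcal R:=(\rho_u,\infty]$ if $k_1>\mu$, and let $\mathcal R:=\bigl(\rho_u,\,a-\sqrt{(\mu-k_1)/b}\bigr)$ otherwise. Put
$$
\eta_0:=\max\{\sigma,k_2\},\qquad d\ell:=\frac{d\rho}{2\rho},\qquad I(r,\eta):=\{\rho\in(0,r):h(\rho)>\eta\}.
$$
For $r\in\mathcal R$ and $\eta_0<\eta_2\le\eta_1<0$, define
$$
\tau_1=\int_{I(r,\eta_1)}\frac{d\ell}{k_1-h},\qquad
\tau_2=\int_{I(r,\eta_2)}\frac{d\ell}{h-k_2},\qquad
\tau_0=\int_{I(r,\eta_2)\setminus I(r,\eta_1)}\frac{d\ell}{|h|}.
$$
These are travel times of (2) under the gains $k_1$, $k_2$, and $0$. Their integrands are rational in $\rho$, so the integrals are elementary. The *design equations* for the unknowns $(\eta_1,\eta_2,\Theta)$ are
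$$
\tau_1=d_1\Theta,\qquad\tau_2=d_2\Theta,\qquad\tau_0=(1-D)\Theta.\tag{11}
$$
Lemma 3 below shows that they have a unique solution $(\eta_1(r),\eta_2(r),\Theta(r))$.

If $k_1>\mu$, let $T^*:=\Theta(\infty)$, and let $r_c$ be the larger root of $h=\eta_2(\infty)$. Otherwise let $T^*:=\infty$ and $r_c:=\sup\mathcal R$.

For $r\in\mathcal R$ with $r\le r_c$, write $I(r,\eta_1)=(m_1,r_1)$ and $t_d:=\int_{r_1}^r d\ell/|h|$. Define the $\Theta(r)$-periodic pulse $K^r$ by four consecutive phases:

| Phase | Delay | Damping | Gap | Balancing |
|---|---|---|---|---|
| Gain | $0$ | $k_1$ | $0$ | $k_2$ |
| Duration | $t_d$ | $d_1\Theta$ | $(1-D)\Theta-t_d$ | $d_2\Theta$ |

Lemma 4 shows that these durations are nonnegative. The delay vanishes when $r\le\rho_s$.

**Theorem 3** (Largest basin and sharp stabilization threshold). *Assume (4).*

*(i) For every finite $T\in(0,T^*]$, there is a unique $r^*=r^*(T)\in\mathcal R$ with $r^*\le r_c$ and $\Theta(r^*)=T$. Every $K\in\mathcal K_T$ satisfies*
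$$\mathcal A_K\subseteq\{(x,y):x^2+y^2<r^*\},$$
*and equality holds for $K^{r^*}\in\mathcal K_T$.*

*(ii) For every $T>T^*$, the gain $t\mapsto K^{r_c}(tT^*/T)$ belongs to $\mathcal K_T$ and makes the origin globally exponentially stable.*

*In particular, some gain in $\mathcal K_T$ globally stabilizes the origin if and only if $k_1>\mu$ and $T>T^*$.*

Suppose that $D=1$. Then $K^r$ is the pulse (3), and the constraint on $\langle K_+\rangle$ is automatic because $K_+\le k_1(K-k_2)/(k_1-k_2)$. The pulse (3) is therefore optimal for every period, its threshold for $T\le T^*$ is exactly $r^*(T)$, and $T_c=T^*$.

By (5), the monophasic pulse is likewise optimal among all $T$-periodic gains with values in $[0,k]$ and mean $kd$. In the original variables, (11) reduces for this pulse to
$$
\int_m^r\frac{d\rho}{2\rho(k-h)}=dT,\qquad \int_m^r\frac{d\rho}{2\rho\,h}=(1-d)T,\qquad m+r\le2a .
$$
The critical period corresponds to $m+r=2a$. These equations give the exact threshold that [5, Theorem 1] approximates.

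**Remark 2.** Take $k_1=-k_2=K_{\max}$ and $d_1=d_2=D/2$. Then $\mathcal K_T$ contains every zero-mean gain with amplitude at most $K_{\max}$ and duty cycle at most $D$, and the optimal pulse obeys both bounds. These are the constraints of [5, Theorem 3], where only pulses of the form (3) compete. For small $T$ the optimal pulse has no delay, so $\langle Q\rangle=qT(1-D/2)$. By (7) and (10),
$$r^*(T)-\rho_u\ge q(2-D)\rho_uT-\mathcal O(T^2).$$
The pulse (3) achieves $qD\rho_uT+\mathcal O(T^2)$ [5, Eq. (21)]. At a duty cycle of $10\%$, placing the pause between the two phases thus multiplies the leading-order enlargement by at least $19$. Interphase gaps are already used in stimulation practice for other reasons [2].

### A. Proof of Theorem 3

We first construct the candidate cycles. We then show that no admissible gain completes a comparable cycle in less time.

**Lemma 3** (Solvability of the design equations). For every $r\in\mathcal R$, (11) has a unique solution. It is continuous in finite $r$, and $\Theta(r)\to0$ as $r\downarrow\rho_u$. If $k_1\le\mu$, then $\Theta(r)\to\infty$ as $r\uparrow r_c$.

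*Proof.* System (11) is equivalent to $\Theta=\tau_2/d_2$ together with
$$\tau_0=\frac{1-D}{d_2}\,\tau_2,\qquad F:=k_1\tau_1+k_2\tau_2=0.$$
For fixed $(r,\eta_2)$, the time $\tau_0$ increases strictly and continuously from $0$ to $\infty$ as $\eta_1$ runs through $[\eta_2,0)$. The first equation therefore defines $\eta_1$, and hence $F$, as a continuous function of $(r,\eta_2)$.

The function
$$\psi:=\frac{k_1}{k_1-h}+\frac{k_2}{h-k_2}=\frac{(k_1-k_2)h}{(k_1-h)(h-k_2)}$$
has the sign of $h$ on $I(r,\eta_2)$, and
$$F\le\int_{I(r,\eta_2)}\psi\,d\ell.\tag{12}$$
As $\eta_2\downarrow\eta_0$, the right side tends to $-\infty$. Indeed, the left endpoint of the interval approaches either $0$ or a zero of $h-k_2$. As $\eta_2\uparrow0$, we also have $\eta_1\to0$, so $F\to\int_{I(r,0)}\psi\,d\ell>0$.

We claim that $F$ is strictly increasing in $\eta_2$. Let $\eta_2'<\eta_2$, mark the corresponding quantities with primes, and put $J_i=I(r,\eta_i')\setminus I(r,\eta_i)$. Since $h<0$ on $J_1\cup J_2$,
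$$k_1(\tau_1'-\tau_1)\le\ell(J_1),\qquad |k_2|(\tau_2'-\tau_2)>\ell(J_2).$$
It suffices to show that $\ell(J_1)\le\ell(J_2)$. This is trivial unless $\eta_1'<\eta_1$. In that case $|h|\ge|\eta_2|$ on $J_2$ and $|h|<|\eta_2|$ on $J_1\setminus J_2$, so
$$
\ell(J_2)-\ell(J_1)\ge|\eta_2|\int\frac{\mathbf 1_{J_2}-\mathbf 1_{J_1}}{|h|}\,d\ell=|\eta_2|(\tau_0'-\tau_0)\ge0 .
$$
The last inequality holds because $\tau_0$ is a fixed nonnegative multiple of $\tau_2$. Hence $F$ has a unique zero, and this zero depends continuously on $r$.

Let $m_2$ be the left endpoint of $I(r,\eta_2)$. For $r\le\rho_s$, (12) gives
$$\int_{m_2}^{\rho_u}|\psi|\,d\ell\le\int_{\rho_u}^r\psi\,d\ell.$$
As $r\downarrow\rho_u$, it follows that $m_2\to\rho_u$ and $\tau_2\to0$. Finally, if $k_1\le\mu$, then $h(r_c)=k_1$. Thus $\tau_1\ge\int_{\rho_u}^rd\ell/(k_1-h)\to\infty$ as $r\uparrow r_c$. □

**Lemma 4** (Basin of the candidate pulse). Let $r\in\mathcal R$ with $r\le r_c$. Then $K^r\in\mathcal K_{\Theta(r)}$, and its lowest periodic solution starts at $r$ and has range $[m_2,r]$ with $m_2+r\le2a$. If $k_1>\mu$, then $\Theta(r_c)=T^*$, and for $r=r_c$ this solution has multiplier one.

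*Proof.* We first check that $h(r)\ge\eta_2(r)$. If $k_1\le\mu$, then $h(r)>0$. If $k_1>\mu$ and $h(r)<\eta_2(r)$, the truncation at $r$ is inactive. The same levels then solve (11) for $r=\infty$, which forces $r>r_c$, a contradiction.

Conversely, when $k_1>\mu$, the solution for $r=\infty$ also solves (11) for $r=r_c$. Hence $\Theta(r_c)=T^*$ and $h(r_c)=\eta_2(r_c)$.

It follows that $I(r,\eta_2)=(m_2,r)$ and $m_2+r\le2a$. By (11), the gap has duration $\int_{m_2}^{m_1}d\ell/|h|\ge0$, and the four phases carry the solution along
$$r\to r_1\to m_1\to m_2\to r.$$
So $K^r\in\mathcal K_{\Theta(r)}$, and this solution is periodic.

Away from equilibria, the derivative of a scalar autonomous flow is the ratio of the vector field at the final and initial points (cf. [11, Theorem 1.1]). If $r_1=r$, then $h(r)\ge\eta_1$ and the multiplier is
$$\frac{k_1-\eta_1}{k_1-h(r)}\cdot\frac{\eta_2}{\eta_1}\cdot\frac{h(r)-k_2}{\eta_2-k_2}.$$
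If $r_1<r$, then $\eta_2\le h(r)<h(r_1)=\eta_1$ and the multiplier simplifies to
$$\frac{\eta_2}{h(r)}\cdot\frac{h(r)-k_2}{\eta_2-k_2}.$$
Every displayed factor is at least one, and all equal one when $h(r)=\eta_2$. Lemma 1(c) completes the proof. □

The next lemma is the key step. It is a verification argument in which the running cost is adapted to the competing trajectory.

**Lemma 5** (Minimum duration of a cycle). Let $K\in\mathcal K_T$ have a periodic solution with range $[m,M]$, where $M>\rho_u$ and $m+M\le2a$. Then $M\in\mathcal R$, and $T>\Theta(r)$ for all $r\in(\rho_u,M)$. If $m+M=2a$, then $k_1>\mu$ and $T\ge T^*$.

*Proof.* Put $\eta:=h(m)$. Since $m+M\le2a$, we have $h>\eta$ on $(m,M)$. By (6), a constant solution would equal $\rho_u$ or $\rho_s$, and the hypotheses exclude both. Hence $m<M$, and (6) gives $\eta<0$ and $m<\rho_u$.

We also have $k_2<h<k_1$ on $[m,M]$. If $\eta\le k_2$, the constant $m$ would be an upper solution, and $\rho$ could not leave $m$. If $h(\xi)\ge k_1$ for some $\xi\in(m,M]$, the constant $\xi$ would be a lower solution, and $\rho$ could not return to $m$. Consequently $M\in\mathcal R$, and $k_1>\mu$ if $m+M=2a$.

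Fix $r\in(\rho_u,M)$. If $m+M=2a$, we also allow $r=\infty$. Let $(\eta_1,\eta_2,\Theta)$ solve (11) for this $r$, and write $I_*=I(r,\eta_2)$. Set
$$\beta:=\max\{\eta/\eta_1-1,\,0\},\qquad L(\rho,k):=h(\rho)-\eta+\beta k_+ .$$
Let $\kappa(\rho)=k_1$ where $h>\eta_1$, and $\kappa(\rho)=0$ elsewhere. On $[m,M]\cup I_*$ define
$$c_\uparrow:=\frac{h-\eta}{h-k_2},\qquad c_\downarrow:=\frac{h-\eta+\beta\kappa}{\kappa-h}.$$
The denominators are positive, and both functions are nonnegative on $[m,M]$.

*Step 1: pointwise bounds.* We show that, for $\rho\in[m,M]$ and $k\in[k_2,k_1]$,
$$L(\rho,k)\ge c_\uparrow\,(h-k),\qquad L(\rho,k)\ge c_\downarrow\,(k-h).\tag{13}$$
The first bound follows from $c_\uparrow(h-k)\le c_\uparrow(h-k_2)=h-\eta$.

For the second, the difference $L(\rho,k)-c_\downarrow(k-h)$ is nonincreasing for $k\le0$ and affine on $[0,k_1]$. It is thus enough to check $k=0$ and $k=k_1$. The difference vanishes at $k=\kappa$. At the other endpoint it equals $S/(k_1-h)$ if $h>\eta_1$, and $S/h$ if $h\le\eta_1$, where
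$$S:=k_1\bigl((1+\beta)h-\eta\bigr).$$
If $\eta\le\eta_1$, then $S=k_1(1+\beta)(h-\eta_1)$. If $\eta>\eta_1$, then $h>\eta_1$ on $[m,M]$ and $S=k_1(h-\eta)\ge0$. The difference is nonnegative in both cases, which proves (13).

At points of $[m,M]$ with $h=\eta_1$ we have $S=0$, so the two formulas for $c_\downarrow$ agree there. Hence $c_\downarrow$ is continuous on $[m,M]$.

*Step 2: the given cycle.* Along the solution, $\dot\rho/(2\rho)=h-K$. Integrate the first bound in (13) from a time of minimum to a time of maximum within the following period. Integrate the second bound over the rest of that period. The chain rule, which needs no monotonicity of $\rho$, and (6) give
$$
T(|\eta|+\beta q)\ge\int_0^TL(\rho,K)\,dt\ge\int_m^M(c_\uparrow+c_\downarrow)\,d\ell.\tag{14}
$$

*Step 3: the candidate cycle.* We have
$$c_\uparrow+c_\downarrow=\frac{k_2-\eta}{h-k_2}+\frac{(1+\beta)\kappa-\eta}{\kappa-h}.$$
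Therefore, by (11) and (4),
$$
\begin{aligned}
\int_{I_*}(c_\uparrow+c_\downarrow)\,d\ell
&=(k_2-\eta)\tau_2+\bigl((1+\beta)k_1-\eta\bigr)\tau_1-\eta\tau_0\\
&=\Theta(|\eta|+\beta q).
\end{aligned}\tag{15}
$$

*Step 4: comparison.* The integrand is positive on $(m,M)\setminus I_*$. On $I_*\setminus(m,M)$, the choice of $r$ gives $h\le\eta$. On that set we also have $\beta\kappa=0$, because $\kappa\neq0$ implies $\eta_1<h\le\eta$ and hence $\beta=0$. So the integrand is nonpositive there.

Comparing (14) with (15) gives $T\ge\Theta$. If $r<M$, then $(r,M)\subset(m,M)\setminus I_*$, and the inequality is strict. □

**Lemma 6** (Existence of a low periodic solution). If $T<T^*$, every $K\in\mathcal K_T$ has a periodic solution whose range $[m,M]$ satisfies $m+M<2a$.

*Proof.* For $s\in[0,1]$ we have $sK\in\mathcal K_T$. Let $\Pi_s$ be the period map of this gain. For its solution starting at $\rho_0$, put
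$$\Psi(s,\rho_0):=\min_{[0,T]}\rho+\max_{[0,T]}\rho .$$
This function is continuous, and it increases strictly from $0$ to $\infty$ in $\rho_0$. The equation $\Psi=2a$ therefore defines a continuous function $\rho_0(s)$. By Lemma 5 and $T<T^*$, the displacement $\Pi_s(\rho_0(s))-\rho_0(s)$ never vanishes.

For $s=0$, the intervals $[0,\rho_u]$ and $[\rho_s,\infty)$ are invariant. Hence $\rho_0(0)\in(\rho_u,\rho_s)$, where the displacement is positive. It is then positive for $s=1$ as well. Lemma 1(b) gives a periodic solution starting below $\rho_0(1)$, and this solution has $\Psi<2a$. □

*Proof of Theorem 3:* Apply Lemma 5 to the periodic solutions of Lemma 4. This shows that $\Theta$ is strictly increasing on $\{r\in\mathcal R:r\le r_c\}$. By Lemmas 3 and 4, it takes each finite value in $(0,T^*]$ exactly once there. Thus $r^*$ is well defined, and Lemmas 1(a) and 4 show that $K^{r^*}$ has the stated basin.

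Let $T<T^*$ and $K\in\mathcal K_T$, and take the periodic solution from Lemma 6. If $M>r^*$, Lemma 5 gives $T>\Theta(r^*)=T$, which is impossible. Hence $r_K\le M\le r^*$.

If $T=T^*$, compress $K$ to periods $T_n\uparrow T^*$. The compressed gains have periodic solutions starting in $(0,r_c]$. By Lemma 2(b), so does $K$, and therefore $r_K\le r_c=r^*$. Together with Lemma 1(a), this proves (i).

For (ii), suppose that the stretched gain has a periodic solution for some $T>T^*$. By Lemma 2(a), $K^{r_c}$ then has two periodic solutions. By Lemma 1(c), none of its periodic solutions has multiplier one, which contradicts Lemma 4. So the stretched gain has no periodic solution, and Lemma 1(a) gives global exponential stability. □

## VI. Numerical Studies

We evaluate the formulas for the example of [5]: $a=b=1$, $\sigma=-0.9$, $k_1=5$, $k_2=-10$, $d_1=0.5$, and $d_2=0.25$. Here $\mu=0.1$, $q=2.5$, and $\rho_u\approx0.68$. The rounded values below are illustrations and are not used in the proofs.

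At $T=0.1$, the threshold estimate reported in [5] is $0.83$. Equations (11) give $r^*\approx0.95$. This value is attained by the same two phases with the pause moved between them.

For the original pulse (3),
$$\langle E^j\rangle=1-D+D\,\frac{1-e^{-2jqT}}{2jqT},\qquad j=1,2.$$
At $T=0.25$, the left side of (8) is $0.361$ and the right side is $0.347$. The pulse of [5] therefore removes the seizure attractor for every $T\ge0.25$, with its amplitudes and duty cycles unchanged.

Finally, (11) with $r=\infty$ gives $r_c\approx1.44$ and $T^*\approx0.19$. The optimal pulse is globally stabilizing for $T>T^*$, and no gain in $\mathcal K_T$ is globally stabilizing for $T\le T^*$.

## VII. Conclusion

In the bistable model (1), the pulses of [5] enlarge the healthy basin at stimulation onset for every period. If their damping amplitude exceeds $\mu$, they remove the seizure attractor beyond a critical period. Under amplitude and integral bounds, we determined the largest basin attainable by a periodic zero-mean gain, a pulse that attains it, and the exact range of periods that permits global stabilization. Exact charge balance of the state-dependent input, actuation through a single coordinate, and noise are not treated here.
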